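# DERIVATIVE-FREE CONJUGATE GRADIENT TYPE METHODS FOR LIPSCHITZ SYMMETRIC COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Q. Li proved that two derivative-free conjugate gradient type methods satisfy $\liminf\|\nabla\Psi(x_k)\|=0$, where $\Psi$ is the Fischer–Burmeister merit function, provided the initial level set is bounded and the Jacobian is symmetric and Lipschitz continuous near it. We keep the direction formulas, add a restart, replace the line search, and remove the differentiability assumption. If the mapping is Lipschitz near the bounded level set and its Jacobian is symmetric almost everywhere there, then every accumulation point of the norm descent iterates is Clarke stationary. An auxiliary point with Goldstein modulus at most $\varepsilon$ is found in $O(\varepsilon^{-3})$ evaluations, with no explicit dependence on the dimension. We prove a matching lower bound for all deterministic methods, in dimension of order $\varepsilon^{-3}$. If the Jacobian is $\nu$-Hölder continuous, the same algorithms need only $O(\varepsilon^{\nu-3})$ evaluations.

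**Key words:** *symmetric complementarity problems, derivative-free methods, conjugate gradient type methods, Goldstein stationarity, evaluation complexity*

**Mathematics Subject Classification:** *65K15, 90C33, 90C56, 90C60*

## 1 Introduction

Given a continuous mapping $F:R^n\to R^n$, the nonlinear complementarity problem asks for $x\in R^n$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$
Its solutions are the zeros of the Fischer–Burmeister merit function
$$\Psi(x)=\sum_{i=1}^n\psi(x_i,F_i(x)),\qquad \psi=\tfrac12\phi^2,\qquad \phi(a,b)=a+b-\sqrt{a^2+b^2}. \tag{1.2}$$
We study methods that decrease $\Psi$ using only values of $F$.

Two kinds of structure have been used to build such methods. The first is monotonicity, as in Geiger and Kanzow [7]. Fischer [6] showed that in this case $F$ need only be locally Lipschitz.

The second is symmetry of $F'$, which lets one difference quotient replace the product of $F'(x)^T$ with a vector. This device goes back to Li and Fukushima [15]. It was developed for quasi-Newton methods in [9, 24] and for conjugate gradient methods in [16]. The work closest to ours is that of Q. Li [17], who adapted the modified PRP directions of [26, 2] to (1.1). Theorems 3.6 and 3.7 of [17] assert
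$$\liminf_{k\to\infty}\|\nabla\Psi(x_k)\|=0 \tag{1.3}$$
when the initial level set is bounded and $F'$ is symmetric and Lipschitz near it. Later results on symmetric equations, such as [23, 27], give convergence to a solution when the Jacobian is also nonsingular. All these analyses of the symmetric case need $F$ to be continuously differentiable.

If $F$ is only Lipschitz, then $\Psi$ is nonsmooth. Stationarity can then be measured by the Goldstein modulus $\Gamma$ [8, 11], recalled in Section 2. For a general Lipschitz function, randomized methods reach $\Gamma\le\varepsilon$ with $O(\varepsilon^{-4})$ first-order queries, up to logarithmic factors [25, 4], or with $O(n\varepsilon^{-4})$ function values [14]. The exponent $4$ is optimal for zero-respecting first-order methods [12]. Deterministic methods have no dimension-free bound [10, 22], and can need exponentially many queries [5, 13].

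We show that symmetry removes this obstruction. Suppose that the initial level set is bounded, and that near it $F$ is Lipschitz with $F'$ symmetric almost everywhere. We obtain the following results for two deterministic algorithms that use $O(n)$ storage and no problem constants.

- The iterates are norm descent and $\Gamma(x_k)\to0$. For continuously differentiable $F$, this turns (1.3) into a full limit, without Lipschitz continuity of $F'$.
- An auxiliary point $z$ with $\Gamma(z)\le\varepsilon$ is found in $O(\varepsilon^{-3})$ evaluations, and in $O(\varepsilon^{\nu-3})$ if $F'$ is $\nu$-Hölder. Under the hypotheses of [17], this gives $\|\nabla\Psi(z)\|\le\varepsilon$ in $O(\varepsilon^{-2})$ evaluations.
- For Lipschitz $F$, no deterministic method has a dimension-free bound of smaller order than $\varepsilon^{-3}$.

The line search of [17] has to be replaced, since it can fail at a nonstationary point when $F$ is nonsmooth (Example 2.2). As in [17], the conclusions concern stationarity; the hypotheses do not imply that (1.1) is solvable.

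Section 2 states the algorithms. Section 3 proves convergence and the upper bounds, and Section 4 proves the lower bound. An interpolation lemma is proved in the Appendix.

## 2 Two Derivative-Free Conjugate Gradient Type Algorithms

Norms are Euclidean, and $\mathbb B(x,\delta)$ is an open ball. We write $a_\pm=\max\{\pm a,0\}$, componentwise for vectors. Note that $\phi(a,b)\le\min\{a,b\}$.

The function $\psi$ is continuously differentiable, and $\nabla\psi$ is Lipschitz on $R^2$ with an absolute constant $\ell\ge1$ (see [7] and [17, Lemma 3.2]). Define $p(x),v(x)\in R^n$ by
$$(p_i(x),v_i(x))=\nabla\psi(x_i,F_i(x)).$$
Since $\psi\ge0$, we have $\|\nabla\psi\|^2\le2\ell\psi$, and hence $\|v(x)\|^2\le2\ell\Psi(x)$. Wherever $F'(x)$ exists,
$$\nabla\Psi(x)=p(x)+F'(x)^Tv(x). \tag{2.1}$$
Following [17], for $\lambda>0$ put
$$q_\lambda(x)=\lambda^{-1}[F(x+\lambda v(x))-F(x)],\qquad g_\lambda(x)=p(x)+q_\lambda(x).$$

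Given nonzero vectors $g_j=g_\lambda(y_j)$, let $d_0=-g_0$. For $j\ge1$, the directions of [17] are
$$d_j^{TT}=-g_j+\beta_jd_{j-1}-\frac{g_j^Td_{j-1}}{\|g_{j-1}\|^2}(g_j-g_{j-1}), \tag{2.2}$$
$$d_j^{TM}=-g_j+\beta_j\Big(d_{j-1}-\frac{g_j^Td_{j-1}}{\|g_j\|^2}g_j\Big), \tag{2.3}$$
where $\beta_j=g_j^T(g_j-g_{j-1})/\|g_{j-1}\|^2$. Algorithm 1 takes $d_j$ from (2.2), and Algorithm 2 takes it from (2.3). In both we fix $\kappa\ge1$ and reset $d_j=-g_j$ whenever $\|d_j\|>\kappa\|g_j\|$. Thus
$$g_j^Td_j=-\|g_j\|^2,\qquad \|d_j\|\le\kappa\|g_j\|. \tag{2.4}$$

The next notions are due to Goldstein [8] and to Kong and Lewis [11].

**Definition 2.1.** Let $\partial_\delta\Psi(x)$ be the closed convex hull of the gradients of $\Psi$ at its points of differentiability in $\mathbb B(x,\delta)$. The *Goldstein modulus* is
$$\Gamma(x)=\inf\{\delta>0:\ \operatorname{dist}(0,\partial_\delta\Psi(x))\le\delta\}.$$

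Inclusion of balls gives
$$\Gamma(x)\le\Gamma(y)+\|x-y\|. \tag{2.5}$$
Where $\Psi$ is locally Lipschitz, its Clarke subdifferential $\partial\Psi$ is the convex hull of limits of gradients, and any null set of points may be ignored in forming these limits [3, Theorem 2.5.1]. Hence null sets may also be ignored in $\partial_\delta\Psi$, and $\Gamma(x)=0$ if and only if $0\in\partial\Psi(x)$. If $\delta>\Gamma(x)$ and $\Psi$ is differentiable on $\mathbb B(x,\delta)$, then
$$\|\nabla\Psi(x)\|\le\delta+\sup_{y\in\mathbb B(x,\delta)}\|\nabla\Psi(y)-\nabla\Psi(x)\|. \tag{2.6}$$

**Example 2.2.** Let $F(x)=(-1-|x_1|,\ -1-(x_2-2)_+)$, and start at the origin. The mapping is Lipschitz, its Jacobian is diagonal almost everywhere, and $\Psi$ has bounded level sets. The origin is not Clarke stationary, because $\partial\Psi/\partial x_2$ is continuous near it and equals $-2$ there. For every $\lambda\in(0,1]$ we have $g_\lambda(0)=(-6,-2)$ and
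$$\Psi(-\lambda g_\lambda(0))\ge\tfrac12(2+6\lambda)^2+\tfrac12(2-2\lambda)^2>4=\Psi(0).$$
So the first line search of [17] never terminates.

We therefore hold $\lambda$ fixed for several steps and test only the accumulated decrease. The tolerance in the test resembles the approximate norm descent rule of [15].

**Procedure 1.** Given $x$ and $\lambda,\alpha\in(0,1]$, set $y_0=x$ and $W_0=\Psi(x)$. For $j=0,1,\ldots$ do the following.

(a) Compute $q_j=q_\lambda(y_j)$ and $g_j=g_\lambda(y_j)$. If $\|g_j\|\le\lambda$, stop with *success*.

(b) Compute $d_j$, $t_j=\min\{\alpha,\sqrt\lambda/\|g_j\|\}$ and $y_{j+1}=y_j+t_jd_j$. Stop with *success* if
$$\lambda q_j^T[v(y_{j+1})-v(y_j)]>\tfrac14t_j\|g_j\|^2.$$

(c) Put $W_{j+1}=\Psi(y_{j+1})+\frac12\sum_{i=0}^jt_i\|g_i\|^2$. Stop with *failure* if
$$W_{j+1}>\min_{i\le j}W_i+\sqrt\lambda.$$

Let $J$ be the value of $j$ at termination. We call $y_0,\ldots,y_J$ the *accepted points*.

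**Nonsmooth DFCG Algorithm**

**Step 0** Choose $x_0\in R^n$ and $\kappa\ge1$. Set $\lambda_0=\alpha_0=1$ and $k=0$.

**Step 1** Run Procedure 1 with $(x_k,\lambda_k,\alpha_k)$.

**Step 2** After a success, record $z_k=y_J$ and let $x_{k+1}$ be the first accepted point with the least value of $\Psi$. Set $\lambda_{k+1}=\lambda_k/2$ and $\alpha_{k+1}=\alpha_k$.

After a failure, set $x_{k+1}=x_k$, $\alpha_{k+1}=\alpha_k/2$ and $\lambda_{k+1}=\min\{\lambda_k,\sqrt{\alpha_{k+1}}\}$.

**Step 3** Increase $k$ by one and return to Step 1.

Only a fixed number of vectors must be stored. By construction, $\Psi(x_{k+1})<\Psi(x_k)$ whenever $x_{k+1}\ne x_k$. Induction gives
$$\lambda_k^2\le\alpha_k,\qquad \tfrac12\lambda_k\le\lambda_{k+1}\le\lambda_k,\qquad \alpha_{k+1}\lambda_{k+1}^2\le\tfrac12\alpha_k\lambda_k^2. \tag{2.7}$$

**Lemma 2.3.** *Procedure 1 always terminates. Iterations $0,\ldots,k$ together use at most $(8\Psi(x_0)+14)/(\alpha_k\lambda_k^2)$ evaluations of $F$.*

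*Proof.* Each step that passes (a) has $t_j\|g_j\|^2\ge\min\{\alpha\lambda^2,\lambda^{3/2}\}=\alpha\lambda^2$. If the procedure reaches index $j$, then
$$\tfrac12j\alpha\lambda^2\le W_j\le\Psi(x)+1.$$
So it terminates, after at most $2J+3\le(4\Psi(x)+7)/(\alpha\lambda^2)$ evaluations. Sum over the iterations, using $\Psi(x_k)\le\Psi(x_0)$ and (2.7). □

## 3 Global Convergence

Throughout this section we make the following assumption.

**Assumption A**

(1) The set $\Omega=\{x:\Psi(x)\le\Psi(x_0)\}$ is bounded.

(2) On an open set $\mathcal N\supset\Omega$, the mapping $F$ is $L$-Lipschitz and $F'(x)$ is symmetric for almost every $x$.

We also fix $\nu\in[0,1]$. For $\nu=0$ nothing more is assumed, and we put $H=2L$. For $\nu>0$ we assume that $F$ is differentiable on $\mathcal N$, with $\|F'(x)-F'(y)\|\le H\|x-y\|^\nu$ there. The setting of [17] is $\nu=1$.

**Remark 3.1.** (i) On every ball in $\mathcal N$ we have $F=\nabla f$ for some $C^1$ function $f$. Indeed, the mollifications of $F$ have symmetric Jacobians, so they are gradients on smaller balls, and they converge locally uniformly to $F$.

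(ii) If the four points below lie in one ball in $\mathcal N$, then
$$\|F(x+a+b)-F(x+b)-F(x+a)+F(x)\|\le H\|a\|^\nu\|b\|. \tag{3.1}$$
For $\nu=0$ this follows from Lipschitz continuity. For $\nu>0$, integrate $F'$ in the direction $b$.

(iii) The mappings $p$ and $v$ are Lipschitz on $\mathcal N$ with constant $L_1=\ell\sqrt{1+L^2}$.

Choose $r\in(0,1]$ such that $\mathcal N$ contains all points within distance $3r$ of the compact set $\Omega$. Put
$$\eta=\min\{\Psi(x)-\Psi(x_0):\ r\le\operatorname{dist}(x,\Omega)\le2r\}>0,$$
$$D=\{x:\ \operatorname{dist}(x,\Omega)\le r,\ \Psi(x)\le\Psi(x_0)+1\}.$$
If $\mathcal N=R^n$, take instead $r=\eta=1$ and $D=\{x:\Psi(x)\le\Psi(x_0)+1\}$.

In both cases $\mathbb B(x,2r)\subset\mathcal N$ for $x\in D$. At all points within distance $r$ of $D$,
$$\|v\|\le V:=\sqrt{2\ell(\Psi(x_0)+1)}+L_1.$$
Fix $\bar\lambda\in(0,1)$, depending only on these constants, such that
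$$\kappa\sqrt{\bar\lambda}\le r,\qquad \sqrt{\bar\lambda}<\eta,\qquad V\bar\lambda<r,\qquad LV^2\sqrt{\bar\lambda}\le1. \tag{3.2}$$
In this section, $c$ and $C$ denote positive constants that depend only on $L,H,\kappa,\Psi(x_0),r$ and $\eta$.

The first lemma shows that $g_\lambda$ certifies stationarity even when $F$ is nonsmooth.

**Lemma 3.2.** *If $x\in D$ and $0<\lambda\le\bar\lambda$, then $\Gamma(x)\le\|g_\lambda(x)\|+C\lambda$.*

*Proof.* Put $v=v(x)$ and $\delta=2\lambda V<2r$. By Fubini's theorem, for almost every $x'\in\mathbb B(x,\lambda V)$, the Jacobian exists and is symmetric at $y_\tau=x'+\tau\lambda v$ for almost every $\tau\in[0,1]$. For such $x'$,
$$p(x)+\lambda^{-1}[F(x'+\lambda v)-F(x')]=\int_0^1[p(x)+F'(y_\tau)v]\,d\tau.$$
We have $y_\tau\in\mathbb B(x,\delta)$. By (2.1) and symmetry, the integrand differs from $\nabla\Psi(y_\tau)$ by at most $(1+L)L_1\delta$. Letting $x'\to x$ gives
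$$\operatorname{dist}(g_\lambda(x),\partial_\delta\Psi(x))\le C\lambda.$$
Hence $\Gamma(x)\le\max\{\delta,\|g_\lambda(x)\|+C\lambda\}$. □

Example 2.2 shows that $-g_\lambda$ need not be a descent direction for $\Psi$. We work instead with
$$E_\lambda(x)=\Psi(x)+\int_0^1[F(x+\tau\lambda v(x))-F(x)]^Tv(x)\,d\tau.$$
The added term is a scaled Bregman remainder of the local potential $f$. It plays a role similar to smoothing by a difference of Moreau envelopes [21], and the algorithm never evaluates it. For $\lambda\le\bar\lambda$, at all points within distance $r$ of $D$,
$$|E_\lambda-\Psi|\le\tfrac12LV^2\lambda. \tag{3.3}$$

**Lemma 3.3.** *If $x\in D$, $\|s\|\le r$ and $0<\lambda\le\bar\lambda$, then*
$$E_\lambda(x+s)-E_\lambda(x)\le g_\lambda(x)^Ts+\lambda q_\lambda(x)^T[v(x+s)-v(x)]+C\lambda^{\nu-1}\|s\|^2.$$

*Proof.* Write $x^+=x+s$, $v=v(x)$, $\Delta=v(x^+)-v$ and $q=q_\lambda(x)$. All points used below lie in $\mathbb B(x,2r)$, where $F=\nabla f$. For $y\in\{x,x^+\}$,
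$$E_\lambda(y)=\Psi(y)-F(y)^Tv(y)+\lambda^{-1}[f(y+\lambda v(y))-f(y)].$$
Subtract the two expressions, and add and subtract $\lambda^{-1}f(x^++\lambda v)$. This gives $E_\lambda(x^+)-E_\lambda(x)=I_1+I_2+I_3$, where
$$\begin{aligned}
I_1&=\Psi(x^+)-\Psi(x)-v^T[F(x^+)-F(x)],\\
I_2&=\lambda^{-1}\int_0^1[F(x+\tau s+\lambda v)-F(x+\tau s)]^Ts\,d\tau,\\
I_3&=\int_0^1[F(x^++\lambda v+\tau\lambda\Delta)-F(x^+)]^T\Delta\,d\tau.
\end{aligned}$$
The Lipschitz continuity of $\nabla\psi$ and (3.1) give, respectively,
$$I_1\le p(x)^Ts+\tfrac12\ell(1+L^2)\|s\|^2,\qquad I_2\le q^Ts+HV^\nu\lambda^{\nu-1}\|s\|^2.$$
The bracket in $I_3$ differs from $\lambda q$ by at most $2L\|s\|+L\lambda\|\Delta\|$, and $\|\Delta\|\le L_1\|s\|$. Hence $I_3\le\lambda q^T\Delta+C\|s\|^2$. Add the three estimates and use $\lambda^{\nu-1}\ge1$. □

**Lemma 3.4.** *Run Procedure 1 with $x\in\Omega$ and $\lambda\le\bar\lambda$. For suitable constants $c$ and $C$, the following hold.*

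(i) *All accepted points belong to $D$.*

(ii) *If $\alpha\le c\lambda^{1-\nu}$, the procedure succeeds.*

(iii) *After any success, $\Gamma(y_J)\le C\lambda$. Moreover, $\Gamma(y_i)\le C\lambda^{1/4}$ if $y_i$ minimizes $\Psi$ among the accepted points.*

*Proof.* (i) By test (c), accepted points satisfy $\Psi\le\Psi(x_0)+\sqrt\lambda$. This settles the case $\mathcal N=R^n$. In general, each step has length at most $\kappa\sqrt\lambda\le r$. So if $y_j\in D$, then $\operatorname{dist}(y_{j+1},\Omega)\le2r$. If $y_{j+1}$ is accepted, the inequality $\sqrt\lambda<\eta$ forces $\operatorname{dist}(y_{j+1},\Omega)<r$.

(ii) Suppose that the procedure fails. Then it does not stop at (b) for any $j\le J$. For $c$ small enough, Lemma 3.3 and (2.4) give
$$E_\lambda(y_{j+1})-E_\lambda(y_j)\le-\big(\tfrac34-C\kappa^2\lambda^{\nu-1}\alpha\big)t_j\|g_j\|^2\le-\tfrac12t_j\|g_j\|^2.$$
Thus $W_j+(E_\lambda-\Psi)(y_j)$ is nonincreasing for $0\le j\le J+1$. By (3.3) and (3.2),
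$$W_{J+1}\le W_i+LV^2\lambda\le W_i+\sqrt\lambda\qquad(i\le J).$$
This contradicts failure.

(iii) A stop at (a) gives $\|g_J\|\le\lambda$. Since $\|q_J\|\le LV$, a stop at (b) gives
$$\tfrac14t_J\|g_J\|^2<\lambda LVL_1\kappa\,t_J\|g_J\|.$$
In both cases $\|g_J\|\le C\lambda$, and Lemma 3.2 yields $\Gamma(y_J)\le C\lambda$.

For $j<J$ we have $\|g_j\|>\lambda$, so Lemma 3.2 gives $\Gamma(y_j)\le C\|g_j\|$. By (2.5),
$$\Gamma(y_j)^2-\Gamma(y_{j+1})^2\le2\Gamma(y_j)\|y_{j+1}-y_j\|\le Ct_j\|g_j\|^2.$$
Also $W_J\le W_i+\sqrt\lambda$ and $\Psi(y_i)\le\Psi(y_J)$, so $\sum_{j=i}^{J-1}t_j\|g_j\|^2\le2\sqrt\lambda$. Summation gives
$$\Gamma(y_i)^2\le\Gamma(y_J)^2+C\sqrt\lambda,$$
which proves the second estimate. □

We can now prove the main result.

**Theorem 3.5.** *Let Assumption A hold, and apply Algorithm 1 or Algorithm 2.*

(i) *The sequence $\{\Psi(x_k)\}$ is nonincreasing and $\lim_{k\to\infty}\Gamma(x_k)=0$. Every accumulation point $x^*$ of the bounded sequence $\{x_k\}$ satisfies $0\in\partial\Psi(x^*)$.*

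(ii) *If $F$ is continuously differentiable on $\mathcal N$, then $\lim_{k\to\infty}\|\nabla\Psi(x_k)\|=0$.*

(iii) *For every $\varepsilon\in(0,1]$, a point $z_k$ with $\Gamma(z_k)\le\varepsilon$ is recorded within $C\varepsilon^{-3}$ evaluations of $F$. If $F'$ is $\nu$-Hölder on $\mathcal N$, then $C\varepsilon^{\nu-3}$ evaluations suffice. If $\nu=1$, a point with $\|\nabla\Psi(z_k)\|\le\varepsilon$ is recorded within $C\varepsilon^{-2}$ evaluations.*

*The constant $C$ depends only on $L,H,\kappa,\Psi(x_0),r,\eta$. If $\mathcal N=R^n$, it depends only on $L,H,\kappa,\Psi(x_0)$.*

*Proof.* Put $c_1=\frac12\min\{c,\bar\lambda^2\}$, with $c$ from Lemma 3.4. A failure at iteration $k$ implies
$$\alpha_k>2c_1\lambda_k^{1-\nu}. \tag{3.4}$$
For $\lambda_k\le\bar\lambda$ this is Lemma 3.4(ii). For $\lambda_k>\bar\lambda$ it follows from $\alpha_k\ge\lambda_k^2$.

Since $\alpha_k$ is halved only at failures and $\lambda_k$ is nonincreasing, induction gives
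$$\alpha_k\ge c_1\lambda_k^{1-\nu}\qquad\text{for all }k. \tag{3.5}$$
By (2.7), $\alpha_k\lambda_k^2\to0$, and hence $\lambda_k\to0$.

If a failure occurs with $\lambda_k\le c_1$, then (3.4) gives $\alpha_{k+1}>c_1\lambda_k\ge\lambda_k^2$. Such a failure leaves $\lambda_k$ unchanged. Consequently there are infinitely many successes.

(i) For every sufficiently large successful $k$, Lemma 3.4 gives $\Gamma(x_{k+1})\le C\lambda_k^{1/4}$. Failures do not move the iterate, so $\Gamma(x_k)\to0$. By (2.5), $\Gamma$ vanishes at every accumulation point.

(ii) The gradient $\nabla\Psi$ is uniformly continuous on a compact neighborhood of $\Omega$. Apply (i) and (2.6).

(iii) Let $\lambda_*=\min\{c_1,\varepsilon/C\}$, with $C$ from Lemma 3.4. By (2.7), the first index with $\lambda_k\le\lambda_*$ has $\lambda_k>\lambda_*/2$. This value is kept until a success occurs, and then $\Gamma(z_k)\le\varepsilon$. By Lemma 2.3 and (3.5), the number of evaluations used is at most
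$$(8\Psi(x_0)+14)\,c_1^{-1}(\lambda_*/2)^{\nu-3}\le C\varepsilon^{\nu-3}.$$
If $\nu=1$, then $\nabla\Psi$ is Lipschitz on $\mathbb B(z_k,r)$ with constant $(1+L)L_1+HV$. So (2.6) gives $\|\nabla\Psi(z_k)\|\le C\Gamma(z_k)$ whenever $\Gamma(z_k)<r$. Reducing $\varepsilon$ by a constant factor proves the last claim. □

**Remark 3.6.** The proof uses only that $\psi$ is nonnegative and has a Lipschitz gradient. With $\psi(a,b)=b^2/2$, Theorem 3.5 also applies to symmetric equations $F(x)=0$ with Lipschitz $F$.

## 4 A Matching Lower Bound

A *deterministic method* is any rule that chooses each evaluation point from the values of $F$ already seen. Its output is counted as an evaluation point.

We hide a chain of orthogonal directions from the method, following the resisting oracle technique of [18] and its nonconvex version in [1]. In the usual argument, each evaluation reveals one direction. Here the chain has about $\varepsilon^{-2}$ directions, and each stays hidden for about $\varepsilon^{-1}$ evaluations. The reason is that finitely many values of a Lipschitz field can be matched by a gradient, even if the field is not itself a gradient.

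In this section and the Appendix, $c$, $C$ and their subscripted versions denote absolute constants. Let $N\ge2$ be an integer and let $M=N^2$. Fix smooth functions $\omega,\xi,\chi:R\to R$, bounded together with their first two derivatives, such that

- $\omega(s)=s$ for $|s|\le1$;
- $\xi(\sigma)=0$ for $|\sigma|\le5$, and $\xi(\sigma)=1$ for $|\sigma|\ge6$;
- $\chi=1$ on $(-\infty,1/2]$, and $\chi=0$ on $[1,\infty)$.

The next lemma is proved in the Appendix.

**Lemma 4.1.** *For every set $P\subset R^2$ of at most $N$ points, there is $B\in C^1(R^2)$ such that*
$$B(s,\sigma)=0\ \text{ for }|\sigma|\le4,\qquad |B|+\|\nabla B\|\le C_*,\qquad \operatorname{Lip}(\nabla B)\le C_*N, \tag{4.1}$$
$$\nabla B(s,\sigma)=(0,-\omega(s)\xi(\sigma))\qquad\text{for }(s,\sigma)\in P. \tag{4.2}$$

Let $Z=\{0\}\cup\{a\in R:|a|\ge8\}$. For $w\in R^M$ put
$$\rho(w)=-\sum_{j=1}^M\int_0^{w_j}\operatorname{dist}(a,Z)\,da.$$
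Then $\nabla\rho$ is $1$-Lipschitz and has nonpositive components. Moreover,
$$|\rho|\le16N^2,\qquad \|\nabla\rho(w)\|=\operatorname{dist}(w,Z^M)\le4N.$$

Set $w_0=8$ and $B_1=0$, and let $B_2,\ldots,B_M$ be any functions satisfying (4.1). With $\gamma\in(0,1]$ to be fixed, define
$$G_m(s,w)=\chi(\|(w_m,\ldots,w_M)\|)\,\big[B_m(s,w_{m-1}-w_m)-\omega(s)\xi(w_{m-1})w_m\big],$$
$$G(s,w)=N\omega(s/N)\rho(w)+\gamma\sum_{m=1}^MG_m(s,w).$$
The term $G_m$ vanishes unless $w$ lies in the closed set
$$S_m=\{w:\ |w_{m-1}|\ge3,\ \|(w_m,\ldots,w_M)\|\le1\}.$$
For $m<m'$, the coordinate $w_{m'-1}$ shows that $\operatorname{dist}(S_m,S_{m'})\ge2$. So at most one $G_m$ is nonzero near any point.

Each $\nabla G_m$ is bounded by $C$ and is $CN$-Lipschitz. The second derivatives of the first term of $G$ are, almost everywhere,
$$N^{-1}\omega''(s/N)\rho,\qquad \omega'(s/N)\nabla\rho,\qquad N\omega(s/N)\nabla^2\rho,$$
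and each has norm at most $CN$. Together with the bounds on $\rho$, this gives
$$\operatorname{Lip}(\nabla G)\le CN,\qquad \|\nabla G\|\le CN^2,\qquad \|\nabla_wG(s,w)\|\le CN\ \text{ if }|s|\le1. \tag{4.3}$$

**Lemma 4.2.** *There is an absolute constant $\gamma\in(0,1]$ with the following property. If $\bar w_M=0$, there is a unit vector $u\in R^M$ such that, for every $|s|\le1$, the function $\partial_sG(s,\cdot)$ decreases along $u$ at rate at least $\gamma/2$ throughout $\mathbb B(\bar w,1/12)$.*

*Proof.* For $|s|\le1$ we have $\partial_sG=\rho+\gamma\sum_m\partial_sG_m$, where
$$\partial_sG_m=\chi(\|(w_m,\ldots,w_M)\|)\,\big[\partial_1B_m(s,w_{m-1}-w_m)-\xi(w_{m-1})w_m\big]. \tag{4.4}$$
At most one set $S_m$ meets the ball.

*Case 1: $\|\nabla\rho(\bar w)\|\ge1/4$.* If some $S_m$ with $m\ge2$ meets the ball, project $-\nabla\rho(\bar w)$ onto the subspace where coordinates $m-1$ and $m$ are equal. Otherwise leave this vector unchanged. Let $u$ be the result, normalized.

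Since $-\nabla\rho(\bar w)\ge0$, the projection keeps at least the fraction $1/\sqrt2$ of its norm. Thus $\nabla\rho(\bar w)^Tu\le-1/6$, and $\nabla\rho^Tu\le-1/12$ on the ball.

The term $\partial_1B_m$ in (4.4) is bounded by $C_*$ and is constant along $u$. So (4.4) is Lipschitz along $u$ with an absolute constant $C_0\ge1$. For $\gamma=1/(24C_0)$, the total rate of decrease is at least $1/24\ge\gamma/2$.

*Case 2: $\|\nabla\rho(\bar w)\|<1/4$.* Let $z$ be a point of $Z^M$ nearest to $\bar w$. Then $z_M=0$. Let $m\ge1$ be the least index with $z_m=\cdots=z_M=0$. On the ball we have $\|w-z\|<1/3$, so
$$|w_{m-1}|>7,\qquad \|(w_m,\ldots,w_M)\|<1/3.$$
Therefore, on the ball,
$$\partial_sG=\rho(w)+\gamma\,\partial_1B_m(s,w_{m-1}-w_m)-\gamma w_m.$$
With $e_j$ denoting the coordinate vectors, take $u=(e_{m-1}+e_m)/\sqrt2$ if $m\ge2$, and $u=e_1$ if $m=1$. Along $u$, the first term does not increase, the second is constant, and the third decreases at rate at least $\gamma/\sqrt2$. □

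We now turn $G$ into a complementarity problem. Let $U$ be an $n_1\times M$ matrix with orthonormal columns. Write $x=(t,y)$, with $t\in R$ and $y=(y',y'')\in R^{n_1}\times R^{n_1}$. Put
$$s=Nt,\qquad w=NU^T(y'-y''),$$
$$f(x)=-K\big(t+\tfrac12t|t|\big)-N^{-3}G(s,w),\qquad F=\nabla f. \tag{4.5}$$
Then $F=(-h,F_y)$, where
$$h=K(1+|t|)+N^{-2}\partial_sG,\qquad F_y=N^{-2}(-U\nabla_wG,\ U\nabla_wG).$$
By (4.3), there is $C_1\ge1$, independent of $K$, such that $N^{-2}\partial_sG$ and $F_y$ are bounded by $C_1$ and are $C_1$-Lipschitz in $x$. We may also assume that $\|F_y\|\le C_1/N$ when $|t|\le1/N$.

**Lemma 4.3.** *There is an absolute constant $K>C_1+2$ such that $\Gamma(\bar x)\ge1/(20N)$ at every point $\bar x$ with $\bar w_M=0$.*

*Proof.* Put $\delta=1/(20N)$. It suffices to find a unit vector $e$ such that
$$\nabla\Psi(x)^Te\le-1/N\qquad\text{for almost every }x\in\mathbb B(\bar x,\delta). \tag{4.6}$$

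Let $\theta=1$ if $|\bar t|\ge\delta$, and $\theta=1/N$ otherwise. On the ball, $\|y-\bar y\|\le\theta$ and $\|F_y\|\le C_1\theta$. Denote the $y$-blocks of $p$ and $v$ by $p_y$ and $v_y$. Since $\nabla\psi(a,0)=(-4a_-,-2a_-)$, we have on the ball
$$\|(p_y,v_y)+(4\bar y_-,2\bar y_-)\|\le C_2\theta,\qquad C_2=\ell(1+C_1). \tag{4.7}$$

*Case 1: $\|\bar y_-\|\ge C_2\theta$.* Put $b=\bar y'_-+\bar y''_-$ and $e=(0,b,b)/(\sqrt2\|b\|)$. Then $\|b\|\ge\|\bar y_-\|$, and $F$ is constant along $e$. By (2.1) and (4.7),
$$\nabla\Psi^Te\le-2\sqrt2\,\|b\|+C_2\theta\le-\theta.$$
This gives (4.6).

*Case 2: $\|\bar y_-\|<C_2\theta$.* Now (4.7) gives $\|(p_y,v_y)\|\le6C_2\theta$. At the point $(t,-h)$ we have
$$\phi\le-h\le-(K-C_1),\qquad 0\le\partial_a\phi\le2,\qquad \partial_b\phi\ge1.$$
For every unit vector $e=(e_t,e_y)$, formula (2.1) therefore yields
$$\nabla\Psi^Te\le|\phi|\,\big(\partial_b\phi\,\nabla h^Te-\partial_a\phi\,e_t\big)+C_3\theta,\qquad C_3=6C_2(1+C_1). \tag{4.8}$$

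If $\theta=1$, then $t$ has constant sign on the ball. Take $e=(-\operatorname{sign}\bar t,0,0)$. Then $\nabla h^Te\le-(K-C_1)$, and the right side of (4.8) is at most
$$-(K-C_1)(K-C_1-2)+C_3.$$

If $\theta=1/N$, then $|s|<1$ and $\|w-\bar w\|\le\sqrt2/20<1/12$ on the ball. Take $e=(0,Uu,0)$, with $u$ from Lemma 4.2. Then $\nabla h^Te\le-\gamma/(2N)$, and the right side of (4.8) is at most
$$\big(-\tfrac12\gamma(K-C_1)+C_3\big)/N.$$

Both bounds are at most $-1/N$ for a sufficiently large absolute constant $K$. □

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. For each $\varepsilon\in(0,1/42]$ there is a dimension $n\le\varepsilon^{-3}$ such that, for every deterministic method in $R^n$, some gradient mapping $F:R^n\to R^n$ satisfies:*

(i) *$F$ is $C$-Lipschitz, $\Psi(0)\le C$, and all level sets of $\Psi$ are bounded;*

(ii) *$\Gamma(x)>\varepsilon$ at each of the first $\lfloor c\varepsilon^{-3}\rfloor$ evaluation points of the method.*

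*In particular, Assumption A holds with $x_0=0$ and $\mathcal N=R^n$, and the dimension-free order $\varepsilon^{-3}$ in Theorem 3.5 is optimal among deterministic methods.*

*Proof.* Let $N=\lfloor1/(21\varepsilon)\rfloor\ge2$, and put
$$Q=N(M-1),\qquad n_1=Q+M,\qquad n=2n_1+1.$$
Then $Q\ge c\varepsilon^{-3}$, $n\le5N^3\le\varepsilon^{-3}$ and $1/(20N)>\varepsilon$.

Divide the first $Q$ evaluations into batches of $N$, numbered $m=2,\ldots,M$. We choose the columns $U_m$ and the functions $B_m$ in (4.5) successively, starting with any unit vector $U_1$ and with $B_1=0$.

Before batch $m$, the data $U_j,B_j$ for $j<m$ are fixed. They determine $s,w_1,\ldots,w_{m-1}$ at each new evaluation point. After the batch we make two choices.

- We take a unit vector $U_m$ orthogonal to $U_1,\ldots,U_{m-1}$ and to $y'-y''$ for every point evaluated so far. This is possible because $n_1=Q+M$.
- We take $B_m$ from Lemma 4.1, applied to the pairs $(s,w_{m-1})$ of this batch.

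We must check that the evaluations in the batch can be answered correctly before these choices are made. Whatever the later choices are, a point of batch $m$ has $w_m=\cdots=w_M=0$. Consider the terms of $G$ at such a point.

The first term and the terms $G_j$ with $j<m$ have zero partial derivatives in $w_m,\ldots,w_M$. Their other partial derivatives depend only on data already fixed. The terms $G_j$ with $j>m$ vanish near the point, since $w_{j-1}=0$. In $G_m$ the cutoff equals one near the point, and (4.2) gives
$$\partial_sG_m=0,\qquad \partial_{w_{m-1}}G_m=-\omega(s)\xi(w_{m-1}),$$
$$\partial_{w_m}G_m=-\partial_2B_m(s,w_{m-1})-\omega(s)\xi(w_{m-1})=0.$$
Its remaining partial derivatives are zero.

So the value of $F$ at the point is determined by the point and by $U_j,B_j$ for $j<m$. We return this value. It agrees with the mapping (4.5) obtained at the end. All $Q$ points have $w_M=0$, so Lemma 4.3 gives $\Gamma\ge1/(20N)$ at each of them.

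It remains to bound the level sets. Let $A$ exceed the absolute values of all coordinates of the $Q$ points by at least one, and add $\frac12\sum_i(y_i-A)_+^2$ to $f$. This leaves $F$ unchanged at the origin and within distance one of each evaluation point. Hence the run of the method and the bounds $\Gamma\ge1/(20N)$ are unchanged.

The new $F$ is $(K+2C_1+1)$-Lipschitz, and $\Psi(0)\le2\|F(0)\|^2\le2(K+2C_1)^2$. We have $|\phi(t,-h)|\ge K|t|$ and $|\phi(y_i,\cdot)|\ge(y_i)_-$. Finally, the component of $F$ belonging to $y_i$ is at least $y_i-A-C_1$, and $\phi(a,b)\ge(2-\sqrt2)\min\{a,b\}$ for $a,b\ge0$. Thus every coordinate is bounded on each level set of $\Psi$. □

**Remark 4.5.** Theorem 4.4 does not cover randomized methods or a fixed dimension. We also do not claim that the exponent $3-\nu$ is optimal for $\nu>0$.

## Appendix Proof of Lemma 4.1

We use Whitney's extension theorem in the following form [20, Chapter VI, Theorem 4]. Let $S\subset R^2$ be closed. Suppose that $\beta:S\to R$ and $Y:S\to R^2$ are bounded by $A$, that $Y$ is $A$-Lipschitz, and that
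$$|\beta(z')-\beta(z)-Y(z)^T(z'-z)|\le A\|z'-z\|^2\qquad(z,z'\in S).$$
Then some $C^1$ function on $R^2$ has value $\beta$ and gradient $Y$ on $S$. This function, its gradient and the Lipschitz constant of its gradient are bounded by $CA$, with $C$ independent of $S$.

Let $X(s,\sigma)=(0,-\omega(s)\xi(\sigma))$. After dividing by an absolute constant, we may assume that $\|X\|\le1$ and $\operatorname{Lip}(X)\le1$.

*Step 1: values on $P$.* We adapt the construction of a potential from cyclic inequalities [19]. Let $I(z,z')$ be the line integral of $X$ along the segment from $z$ to $z'$. Put
$$\Lambda(a)=\begin{cases}Na^2,&0\le a\le1/N,\\ 2a-1/N,&a\ge1/N.\end{cases}$$
This function is convex, and $\Lambda(a)\le\min\{Na^2,2a\}$. For $z,z'\in P$, give the directed edge from $z$ to $z'$ the cost $I(z,z')+\Lambda(\|z'-z\|)$.

Consider a simple cycle of total length $l$. The integral of $X$ around it has absolute value at most $l$. Subtracting from $X$ its value at one vertex shows that it is also at most $l^2$. The cycle has at most $N$ edges. By Jensen's inequality, its $\Lambda$-terms sum to at least
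$$N\Lambda(l/N)\ge\min\{l,l^2\}.$$
So every cycle has nonnegative cost.

Let $b(z)$ be the least cost of a walk in $P$ ending at $z$, the empty walk included. The minimum is attained by a simple path. Each edge costs at least $\min_{a\ge0}(\Lambda(a)-a)=-1/(4N)$, so $-1/4\le b\le0$. Extending an optimal walk by one edge, in each direction, gives
$$|b(z')-b(z)-I(z,z')|\le\Lambda(\|z'-z\|).$$
Hence $b$ is $3$-Lipschitz on $P$, and
$$|b(z')-b(z)-X(z)^T(z'-z)|\le(N+1)\|z'-z\|^2. \tag{A.1}$$

*Step 2: extension.* Extend $b$ to a $3$-Lipschitz function from $R^2$ to $[-1/4,0]$, and mollify at radius $1/N$. The result $B^0$ satisfies
$$|B^0|\le\tfrac14,\qquad \|\nabla B^0\|\le3,\qquad \operatorname{Lip}(\nabla B^0)\le CN,\qquad |B^0-b|\le3/N\ \text{ on }P.$$
On the dilated set $NP$ define
$$\beta(Nz)=N[b(z)-B^0(z)],\qquad Y(Nz)=X(z)-\nabla B^0(z).$$
By these bounds and (A.1), the pair $(\beta,Y)$ satisfies Whitney's conditions with an absolute constant. Let $B^1$ be its extension, and put
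$$\hat B(z)=B^0(z)+N^{-1}B^1(Nz).$$
Then $\nabla\hat B=X$ on $P$, $|\hat B|+\|\nabla\hat B\|\le C$ and $\operatorname{Lip}(\nabla\hat B)\le CN$.

*Step 3: cutoff.* Let $\Sigma=\{4,5\}\cup\{|\sigma|:(s,\sigma)\in P\}$, and on $[4,5]$ put
$$\mu(a)=\min\{1,\,8N\operatorname{dist}(a,\Sigma)\}.$$
This function equals one outside a subset of $[4,5]$ of measure at most $(2N+2)/(8N)\le1/2$. So $\int_4^5\mu\ge1/2$.

Let $\zeta$ be the even function that is zero on $[0,4]$, is one on $[5,\infty)$, and has derivative $\mu/\int_4^5\mu$ on $[4,5]$. Then $\zeta\in C^1$, $|\zeta'|\le2$ and $\operatorname{Lip}(\zeta')\le16N$. Thus $B(s,\sigma)=\zeta(\sigma)\hat B(s,\sigma)$ satisfies (4.1).

At each point of $P$ we have $\zeta'(\sigma)=0$, so $\nabla B=\zeta X$ there. Since $X=0$ wherever $\zeta\ne1$, this proves (4.2). □
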